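\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Slow steady-state correlations in excitatory binary networks require fine tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In linearized networks with spatial connectivity, slow timescales appear near an instability, together with a high gain and long-range correlations. We ask whether nonlinearity or a suitable connectivity can remove the need for tuning. We consider the steady state of any finite excitatory network of binary units in continuous time, with transition rates bounded above and below. We prove that the correlation of a unit with the network state a time $t$ earlier is at most a constant times the gain of that unit divided by $\ln t$. The same bound holds for the disagreement between two independent steady-state trials that receive identical noise. The constant does not depend on the size, connectivity or activation functions of the network, and detailed balance is not assumed. Consequently, if an input modulates all rates with a slope bounded below, correlations of a given amplitude survive to lag $t$ only on a set of inputs of measure $O(1/\ln t)$. When total outgoing weights are bounded, slow correlations also require large summed equal-time cross-correlations. Both logarithmic laws are sharp. We characterize the decay profiles that excitatory networks can sustain over a whole interval of inputs, and we show that one inhibitory population removes the restriction.
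\end{abstract}

\maketitle

\section{Introduction}

Spontaneous cortical activity remains correlated for much longer than the time constant of a neuron \cite{Murray}. Its slow timescale changes with attention and is related to the spatial structure of correlations \cite{Zeraati}. A theory of these observations should say which relations between timescales, spatial correlations and inputs are general, and which belong to a particular model.

Shi, Zeraati, Levina and Engel \cite{Shi} studied these relations in excitatory networks of binary units on one- and two-dimensional lattices. In their linearized theory, the distance from an instability controls both the slowest timescale and the correlation length. They also showed, in a mean-field approximation, that an external input moves the timescales when interactions are nonlinear. Their analysis leaves open whether slow fluctuations must be sensitive to the input, and whether they must come with spatial correlations. A strongly nonlinear network has other ways to be slow, such as switching between metastable states or passing activity along a chain.

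The first question is a form of the fine-tuning problem \cite{Seung,Chen}. Proposed remedies include bistable elements \cite{Koulakov}, feedforward structure \cite{Goldman}, Griffiths phases \cite{Moretti}, inhibitory feedback \cite{Lim} and normalization \cite{McClain}. These studies analyze specific mechanisms. To our knowledge, there has been no limit valid for all nonlinear excitatory networks. One obstacle is that these networks generally violate detailed balance, so their steady state is unknown and the equilibrium fluctuation-dissipation theorem is unavailable.

We prove such a limit for finite excitatory networks in continuous time, with rates bounded above and below. Start two trials from independent samples of the steady state and give them the same noise. Let $D_i(t)$ be the probability that they disagree at unit $i$ after time $t$. This probability dominates every correlation between unit $i$ and the network state at lag $t$. Our main result is
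\begin{equation}
\int_1^\infty D_i(t)\,\frac{dt}{t}\ \leqslant\ \text{const}\times G_i ,
\end{equation}
where $G_i$ is the gain of the unit and the constant depends only on the bounds on the rates. The mean activity lies between zero and one, so the gain cannot be large over a wide range of an input that modulates all rates. Slow correlations of fixed amplitude therefore require fine tuning. We also prove a companion inequality for correlations, with summed equal-time covariance in place of the gain, when total outgoing weights are bounded.

The closest rigorous result that we know is due to Montanari and Semerjian \cite{Montanari}. They bound the autocorrelation time by the exponential of a point-to-set correlation volume, for reversible dynamics on graphs of bounded degree. Nonequilibrium response inequalities such as those of Refs.~\cite{Dechant,Owen} bound the response from above, whereas we need a bound from below. Our main tool is the theory of influences and sharp thresholds \cite{Russo,KKL,BKKKL,Talagrand,FK}, which has been applied before to the contact process \cite{Berg}. It shows that a function with small total influence depends mostly on a few variables \cite{Friedgut,Hatami}. It does not show that these variables are recent, and with synchronous updates they need not be. The additional step here is to prove that, in continuous time, an influence cannot stay sharply timed over a long delay unless the gain is large.

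Section~\ref{sec:model} defines the networks. Section~\ref{sec:gain} proves the gain inequality and the fine-tuning law, and Sec.~\ref{sec:space} relates timescales to spatial correlations. Section~\ref{sec:sharp} establishes sharpness and gives the construction with inhibition.

\section{Network models}
\label{sec:model}

\subsection{Dynamics of binary units}

A network consists of $N<\infty$ units with states $S_z\in\{0,1\}$ \cite{Ginzburg}. In configuration $x$, unit $z$ switches on at rate $a_z(x)$ and off at rate $b_z(x)$, where neither function depends on $x_z$. We choose the unit of time and $\epsilon\in(0,1/2]$ so that
\begin{equation}
a_z+b_z\leqslant 1,\qquad a_z\geqslant\epsilon,\qquad b_z\geqslant\epsilon .
\label{eq:rates}
\end{equation}
An isolated unit then has a timescale between $1$ and $1/(2\epsilon)$.

The network is \emph{excitatory} if each $a_z$ is increasing and each $b_z$ is decreasing in every coordinate. Monotonicity is always meant in the weak sense. Connections may be directed, heterogeneous and of any number and range.

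We say that an input $I$, varying in an interval $\mathcal I$, has \emph{slope} $\gamma>0$ if the rates are continuously differentiable in $I$, satisfy Eq.~\eqref{eq:rates} throughout $\mathcal I$, and obey
\begin{equation}
\partial_I a_z\geqslant\gamma,\qquad -\partial_I b_z\geqslant\gamma
\label{eq:slope}
\end{equation}
for all units and configurations. This implies $|\mathcal I|\leqslant1/\gamma$.

The nonlinear model of Ref.~\cite{Shi} has $a_z=\alpha_1+\beta_1'\mathcal F$ and $b_z=\alpha_2-\beta_2'\mathcal F$. Here $\mathcal F=1-\exp(-\theta u-I)$, and $u$ is the fraction of active neighbors. Suppose its parameters are positive, $\alpha_2\geqslant\beta_2'$, and $0\leqslant I\leqslant I_1$. After rescaling time, it satisfies all these conditions, with $\epsilon$ and $\gamma$ independent of the size, dimension and connectivity radius.

\subsection{Trials with identical noise}

Set $g_z(x)=a_z(x)$ if $x_z=0$ and $g_z(x)=1-b_z(x)$ if $x_z=1$. Then $\epsilon\leqslant g_z\leqslant1-\epsilon$, and $g_z$ is increasing in an excitatory network.

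We use the standard graphical construction \cite{Liggett}. Each unit is updated at the times of an independent Poisson process of rate one. An update carries an independent mark $U$, uniform on $[0,1]$, and sets $S_z=1$ exactly when $U\leqslant g_z(S)$. The \emph{noise} is the collection of all times and marks. Let $\Phi_{s,t}$ be the random map of configurations produced by the updates in $(s,t]$. In an excitatory network it preserves order.

Almost surely, there are arbitrarily early time intervals in which every unit is updated and all marks are at most $\epsilon$. Such an interval erases the initial state. Hence $S(t)=\lim_{s\to-\infty}\Phi_{s,t}(x)$ exists and does not depend on $x$. This is the stationary process, and $\mu$ denotes the law of $S(0)$. We write $\langle\cdot\rangle$ for the average over configurations under $\mu$, and $\E$ for the average over the noise and any other randomness.

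\subsection{Correlations and gain}

Let $m_i=\langle x_i\rangle$ and $v_i=m_i(1-m_i)$. The cross- and autocorrelations are
\begin{equation}
C_{ji}(t)=\Cov(S_j(0),S_i(t)),\qquad A_i(t)=C_{ii}(t).
\end{equation}
For independent samples $X,X'$ from $\mu$, independent also of the noise, define
\begin{equation}
D_i(t)=\Prob\big[\Phi_{0,t}(X)_i\neq\Phi_{0,t}(X')_i\big].
\end{equation}
This is a steady-state version of damage spreading \cite{Derrida}.

Let $P_tf(x)=\E f(\Phi_{0,t}(x))$. Jensen's inequality gives $\langle|P_tx_i-m_i|\rangle\leqslant D_i(t)$. Thus, for every function $h$ of the configuration with values in $[0,1]$,
\begin{equation}
\big|\Cov\big(h(S(0)),S_i(t)\big)\big|\leqslant\tfrac12D_i(t).
\label{eq:CD}
\end{equation}

Write $\nabla_zf(x)$ for the value of $f$ with $x_z=1$ minus its value with $x_z=0$. The generator of the dynamics is
\begin{equation}
Lf=\sum_z(g_z-x_z)\nabla_zf .
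\label{eq:L}
\end{equation}
In an excitatory network, $P_s$ preserves increasing functions. For an increasing $f$ we define the nonnegative responses and the \emph{gain}
\begin{align}
r_z(f;s)&=\langle\nabla_zP_sf\rangle,\qquad r(f;s)=\sum_zr_z(f;s),\nonumber\\
G(f)&=\int_0^\infty r(f;s)\,ds .
\end{align}
The responses decay exponentially in $s$, because the chain is finite and irreducible. We put $G_i=G(x_i)$. In the linear model of Ref.~\cite{Shi}, $r(x_i;s)=e^{-s/\tau_{\rm global}}$, so $G_i$ is the global timescale.

Two standard computations (Appendix~\ref{app:id}) give
\begin{equation}
v_i\leqslant G_i,\qquad \gamma\,G_i\leqslant\frac{dm_i}{dI},
\label{eq:basic}
\end{equation}
where the second inequality requires an input of slope $\gamma$.

\section{Gain and timescales of correlations}
\label{sec:gain}

\subsection{The gain inequality and fine tuning}

\begin{theorem}
\label{thm:gain}
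There is an absolute constant $K$ such that, in every excitatory network satisfying Eq.~\eqref{eq:rates}, each $D_i$ is decreasing and
\begin{equation}
\int_1^\infty D_i(t)\,\frac{dt}{t}\leqslant K\ln(1/\epsilon)\,G_i .
\label{eq:main}
\end{equation}
In particular, for all units $i,j$ and all $t>1$,
\begin{equation}
2|C_{ji}(t)|\leqslant D_i(t)\leqslant\frac{K\ln(1/\epsilon)\,G_i}{\ln t}.
\label{eq:pointwise}
\end{equation}
\end{theorem}

Equation~\eqref{eq:basic} gives $\int_{\mathcal I}G_i\,dI\leqslant1/\gamma$. Integrating Eq.~\eqref{eq:main} over the input and applying Markov's inequality therefore yields the following law.

\begin{corollary}
\label{cor:tuning}
Let a network be excitatory for all values of an input of slope $\gamma$, and put $\kappa=K\ln(1/\epsilon)/\gamma$. For every unit $i$,
\begin{equation}
\int_{\mathcal I}dI\int_1^\infty D_i(t;I)\,\frac{dt}{t}\leqslant\kappa .
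\label{eq:budget}
\end{equation}
For $t>1$ and $\delta>0$, the inputs at which $D_i(t;I)\geqslant\delta$ have Lebesgue measure at most $\kappa/(\delta\ln t)$. At every other input, $|C_{ji}(s)|<\delta/2$ for all units $j$ and all $s\geqslant t$.
\end{corollary}

The exceptional inputs may depend on the unit. Equation~\eqref{eq:budget} also holds for the average of $D_i$ over units.

In the rest of this section the network is excitatory, and $K_0,K_1,K_2$ are absolute constants. We first bound a variance by responses, with a discount for responses that are individually small. We then show that responses are small at long delays. Finally, we show that revealing a long stretch of recent noise makes them small at short delays too.

\subsection{Variance and small responses}

Let $\psi(u)=u/\ln(e/u)$ on $[0,1]$, with $\psi(0)=0$. We use Talagrand's inequality \cite{Talagrand} in the form for general product spaces that follows from Refs.~\cite{BKKKL,Keller} (Appendix~\ref{app:tal}).

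Let $F\in\{0,1\}$ be a function of countably many independent variables with values in standard Borel spaces. For each variable $b$, suppose that $F_b^-\leqslant F\leqslant F_b^+$, where $F_b^\pm\in\{0,1\}$ do not depend on that variable. If the numbers $J_b=\E(F_b^+-F_b^-)$ are summable, then
\begin{equation}
\Var F\leqslant K_0\sum_b\psi(J_b).
\label{eq:tal}
\end{equation}

\begin{lemma}
\label{lem:var}
For every increasing $f$ with values in $\{0,1\}$,
\begin{equation}
\Var_\mu f\leqslant K_1\sum_z\int_0^\infty\psi\big(r_z(f;s)\big)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\varphi\in(0,1]$. Put $s_{-1}=0$ and $s_n=\varphi+n$ for $n\geqslant0$. Let the block $b=(z,n)$ consist of the updates of unit $z$ in $(-s_n,-s_{n-1}]$. The blocks are independent and determine $F=f(S(0))$.

Define $F_b^+$ by deleting the updates in the block and setting unit $z$ to one at time $-s_n$. Define $F_b^-$ in the same way with the value zero. Neither depends on the block. Unit $z$ is held at an extreme value throughout the block, so monotonicity gives $F_b^-\leqslant F\leqslant F_b^+$.

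The block is empty with probability at least $1/e$, independently of $F_b^\pm$. On that event,
\[
F_b^+-F_b^-=\nabla_z(f\circ\Phi_{-s_n,0})\big(S(-s_n)\big).
\]
The right side is always nonnegative and has mean $r_z(f;s_n)$. Hence $J_b\leqslant\min\{1,e\,r_z(f;s_n)\}$. The function $\psi$ is increasing, and $\psi(\min\{1,eu\})\leqslant2e\,\psi(u)$. Apply Eq.~\eqref{eq:tal} and average over $\varphi$.
\end{proof}

\subsection{Responses at long delays}

Changing the speed of the clock multiplies all rates by a common factor. In an excitatory network, its effect is bounded by the effect of raising the on-rates and lowering the off-rates. Sensitivity to timing is therefore limited by the gain. The next lemma rests on this observation.

\begin{lemma}
\label{lem:delay}
For every increasing $f$, every unit $z$ and every $s>0$,
\begin{equation}
r_z(f;s)\leqslant\frac{4\,G(f)}{\sqrt{\epsilon s}} .
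\end{equation}
\end{lemma}

\begin{proof}
Write $G=G(f)$. Since $\nabla_zP_sf\geqslant0$ for all $z$, Eq.~\eqref{eq:L} gives $\langle|LP_sf|\rangle\leqslant r(f;s)$. The left side is decreasing in $s$, because $LP_{s+u}f=P_uLP_sf$ and $P_u$ contracts $L^1(\mu)$. Therefore
\begin{equation}
\langle|\partial_sP_sf|\rangle\leqslant G/s .
\label{eq:smooth}
\end{equation}

Choose $u$ uniformly in $(0,1)$, delete the updates of $z$ in $(-u,0]$, and insert an update of $z$ at time $-u$. Let $S^+$ be the resulting state at time zero when the new mark is uniform on $[0,\epsilon]$. Let $S^-$ be the state when it is uniform on $(1-\epsilon,1]$. Define
\[
\rho(s)=\E\big[P_sf(S^+)-P_sf(S^-)\big].
\]
We need three properties of $\rho$.

First, $S^-\leqslant S(0)\leqslant S^+$, with $S_z^-=0$ and $S_z^+=1$. Hence $r_z(f;s)\leqslant\rho(s)$.

Second, for fixed $u$, deleting the updates is equivalent to conditioning on their absence, an event of probability $e^{-u}$. As in Lemma~\ref{lem:var}, this gives $\rho(s)\leqslant\int_0^1e^u\,r_z(f;s+u)\,du$. Thus $\int_0^\infty\rho\leqslant(e-1)G$.

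Third, in the original noise the last update of $z$ before time zero occurs at $-u$ with density $e^{-u}$. Its mark is uniform, and the earlier updates form an independent Poisson process. Each modified noise therefore has density at most $e/\epsilon$ with respect to the original noise. The difference of the two densities has absolute value at most $e/\epsilon$, so
\[
|\E h(S^+)-\E h(S^-)|\leqslant(e/\epsilon)\langle|h|\rangle
\]
for every function $h$. By Eq.~\eqref{eq:smooth}, $|\rho'(s)|\leqslant eG/(\epsilon s)$.

Since $\rho$ vanishes at infinity, these properties give
\[
r_z(f;s)^2\leqslant\rho(s)^2\leqslant2\int_s^\infty\rho\,|\rho'|\leqslant\frac{2e(e-1)G^2}{\epsilon s}.
\]
The lemma follows because $2e(e-1)<16$.
\end{proof}

\subsection{Revealing the recent noise}

Fix a unit $i$ and define the random function $f_t(x)=\Phi_{-t,0}(x)_i$. It is increasing, takes values in $\{0,1\}$, and is measurable with respect to the $\sigma$-field $\mathcal G_t$ generated by the noise in $(-t,0]$. The state $S(-t)$ has law $\mu$ and is independent of $\mathcal G_t$. Hence
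\[
M_t=\langle f_t\rangle=\E[S_i(0)\mid\mathcal G_t]
\]
is a martingale, and
\begin{equation}
D_i(t)=2\,\E\Var_\mu f_t=2\big(m_i-\E M_t^2\big).
\label{eq:Dvar}
\end{equation}
This shows that $D_i$ is decreasing, with $D_i(0)=2v_i$.

From $f_{t+s}=f_t\circ\Phi_{-t-s,-t}$ we obtain $\E[f_{t+s}\mid\mathcal G_t]=P_sf_t$. Responses are linear in the observable, so
\begin{align}
r_z(f_t;s)&=\E\big[r_z(f_{t+s};0)\mid\mathcal G_t\big],\label{eq:cond}\\
\E\,r_z(f_t;s)&=r_z(x_i;t+s),\qquad \E\,G(f_t)\leqslant G_i .\label{eq:mean}
\end{align}

\begin{lemma}
\label{lem:mart}
For every $s\geqslant0$,
\begin{equation}
\int_0^\infty\sum_z\E\big[r_z(f_t;s)^2\big]\,dt\leqslant\frac{2v_i}{\epsilon}.
\end{equation}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:cond} and Jensen's inequality, it suffices to take $s=0$. The process $f_t$ is a finite-state Markov chain. At rate one for each $z$, it is composed on the right with an update of $z$ carrying a fresh mark $U$. Let $\Delta_z(t,U)$ be the resulting jump of $M_t$. The total variance of the martingale is at most $v_i$, so
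\[
\int_0^\infty\sum_z\E\int_0^1\Delta_z(t,U)^2\,dU\,dt\leqslant v_i .
\]
All marks $U\leqslant\epsilon$ set $x_z=1$ and give the same jump $\Delta^+$. All marks $U>1-\epsilon$ set $x_z=0$ and give the same jump $\Delta^-$. Since $\Delta^+-\Delta^-=r_z(f_t;0)$, the inner integral is at least $\epsilon\,r_z(f_t;0)^2/2$.
\end{proof}

Revealing variables until the remaining influences are small is an idea familiar from decision-tree approximations \cite{Hatami}. Here the order of revelation is fixed by time, and Lemma~\ref{lem:delay} controls the variables that this order does not reach.

\subsection{Proof of the gain inequality}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Let $T\geqslant T_0=\epsilon^{-44}$ and $t\in[T,2T]$. By Eq.~\eqref{eq:mean}, the event $B_t=\{G(f_t)>T^{1/16}\}$ has probability at most $G_iT^{-1/16}$.

Suppose that $B_t$ does not occur and $s\geqslant\sqrt T$. Lemma~\ref{lem:delay}, applied to $f_t$, gives
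\[
r_z(f_t;s)\leqslant4\epsilon^{-1/2}s^{-3/8}\leqslant(3s^2)^{-1/8}\leqslant(t+s)^{-1/8}.
\]
The middle step uses $s\geqslant\epsilon^{-22}\geqslant3\cdot4^8\epsilon^{-4}$.

For $\delta\in(0,1)$, we have $\psi(u)\leqslant u/\ln(1/\delta)$ if $u\leqslant\delta$, and $\psi(u)\leqslant u^2/\delta$ otherwise. Apply this with $u=r_z(f_t;s)$ and $\delta=(t+s)^{-1/8}$. Outside $B_t$, the second case can arise only when $s<\sqrt T$, and then $1/\delta\leqslant(3T)^{1/8}$. Lemma~\ref{lem:var} therefore yields
\begin{align*}
\Var_\mu f_t\leqslant{}&\mathbf 1_{B_t}+8K_1\int_0^\infty\frac{r(f_t;s)}{\ln(t+s)}\,ds\\
&+K_1(3T)^{1/8}\int_0^{\sqrt T}\sum_zr_z(f_t;s)^2\,ds .
\end{align*}

Take expectations and average over $t\in[T,2T]$. By Eq.~\eqref{eq:Dvar}, the left side is at least $D_i(2T)/2$. By Lemma~\ref{lem:mart} and $v_i\leqslant G_i$, the last term contributes at most
\[
2K_1(3T)^{1/8}\,T^{-1/2}G_i/\epsilon\leqslant3K_1G_iT^{-1/16}.
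\]
Using Eq.~\eqref{eq:mean} for the middle term, we find
\begin{equation}
D_i(2T)\leqslant K_2\left[\int_T^\infty\frac{r(x_i;u)}{\ln u}\,du+\frac{G_i}{T^{1/16}}\right].
\end{equation}

Now integrate against $dT/T$ over $[T_0,\infty)$. The first term in brackets gives
\[
\int_{T_0}^\infty r(x_i;u)\,\frac{\ln(u/T_0)}{\ln u}\,du\leqslant G_i,
\]
and the second gives at most $16G_i$. The remaining lags $1\leqslant t\leqslant2T_0$ contribute at most $2v_i\ln(2T_0)\leqslant90\,G_i\ln(1/\epsilon)$ to the left side of Eq.~\eqref{eq:main}. This proves Eq.~\eqref{eq:main}. Equation~\eqref{eq:pointwise} follows from Eq.~\eqref{eq:CD} and the monotonicity of $D_i$.
\end{proof}

Continuous time is essential. With synchronous updates, let one noisy unit feed a chain of wide layers, each computing a noisy majority of the preceding layer. By the law of large numbers, sufficiently wide layers carry the initial state of that unit for any prescribed number of steps, over a fixed range of noise biases. The analog of Corollary~\ref{cor:tuning} then fails in the last layer.

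\section{Spatial correlations and timescales}
\label{sec:space}

We measure the strength of the connection from $z$ to $j$ by $w_{jz}=\max_x\nabla_zg_j(x)$, including the case $j=z$. The largest total incoming and outgoing weights are
\begin{equation}
W_{\rm in}=\max_j\sum_zw_{jz},\qquad W_{\rm out}=\max_z\sum_jw_{jz}.
\end{equation}
In the model of Ref.~\cite{Shi}, both are bounded independently of the size and connectivity radius.

We use a theorem of Harris \cite{Harris,Liggett}: in the steady state of an excitatory network, any two increasing functions have nonnegative covariance. In particular, $C_{ij}(t)\geqslant0$.

\subsection{Slow timescales require spatial correlations}

Let $\chi_i=\sum_jC_{ij}(0)$ be the equal-time covariance of unit $i$ with the total activity. Without detailed balance, $\chi_i$ need not be proportional to the gain, so the next result needs its own proof.

\begin{theorem}
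\label{thm:space}
In every excitatory network satisfying Eq.~\eqref{eq:rates}, for all units $i,j$,
\begin{equation}
\int_1^\infty C_{ij}(t)\,\frac{dt}{t}\leqslant3\ln\!\left(\frac{2+W_{\rm out}}{\epsilon}\right)\chi_i .
\end{equation}
\end{theorem}

Thus, for fixed $\epsilon$ and $W_{\rm out}$, a unit whose autocorrelation stays above $\delta$ until time $\tau$ has $\chi_i$ at least of order $\delta\ln\tau$.

\begin{proof}
By Harris' theorem, $\mu(\cdot\mid x_i=1)$ stochastically dominates $\mu(\cdot\mid x_i=0)$. Strassen's theorem \cite{Strassen} gives samples $Y\geqslant X$ of these two laws on one probability space. For every function $h$,
\[
\Cov_\mu(x_i,h)=v_i\,\E[h(Y)-h(X)].
\]
Let $H\geqslant1$ be the number of units at which $X$ and $Y$ differ, and let $d_t=(P_tx_j)(Y)-(P_tx_j)(X)\in[0,1]$. Then
\begin{equation}
\chi_i=v_i\,\E H\geqslant v_i,\qquad C_{ij}(t)=v_i\,\E d_t .
\label{eq:coupling}
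\end{equation}

Run $X$ and $Y$ with identical noise. When they differ at $k$ units, this number falls by one at rate at least $2\epsilon k$ and rises by one at rate at most $W_{\rm out}k$. It is therefore dominated by a branching process with death rate $2\epsilon$ and birth rate $W_{\rm out}$. Put $\lambda=2\epsilon+W_{\rm out}$. An individual dies childless before time one with probability
\[
\frac{2\epsilon}{\lambda}\big(1-e^{-\lambda}\big)\geqslant\frac{2\epsilon}{1+\lambda}\geqslant q:=\frac{2\epsilon}{2+W_{\rm out}} .
\]
Given $X$ and $Y$, the evolved states $X_1$ and $Y_1$ thus coincide with probability at least $q^H$. On that event, writing $h_t=P_tx_j$,
\[
d_{t+1}=[h_t(X_1)-h_{t+1}(X)]-[h_t(Y_1)-h_{t+1}(Y)].
\]
Square this identity and average over the noise. With $V_t=P_1(h_t^2)-h_{t+1}^2$, we obtain
\[
q^Hd_{t+1}^2\leqslant2\,[V_t(X)+V_t(Y)].
\]

Define $Z=\int_0^\infty[V_t(X)+V_t(Y)]\,dt$ and $Q=\int_1^\infty d_t^2\,dt$, so that $Q\leqslant2q^{-H}Z$. The measure $\mu$ is the mixture of the laws of $X$ and $Y$ with weights $1-m_i$ and $m_i$, both at least $v_i$. Hence
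\[
v_i\,\E Z\leqslant\int_0^\infty\big(\langle h_t^2\rangle-\langle h_{t+1}^2\rangle\big)dt=\int_0^1\Var_\mu h_t\,dt\leqslant\tfrac14 .
\]
Stationarity gives $m_i=\langle g_i\rangle\in[\epsilon,1-\epsilon]$. Thus $v_i\geqslant\epsilon/2$ and $\E Z\leqslant1/(2\epsilon)$.

Use $d_t\leqslant1$ on $[1,1+Q]$ and the Cauchy--Schwarz inequality on $[1+Q,\infty)$:
\begin{align*}
\int_1^\infty d_t\,\frac{dt}{t}&\leqslant\ln(1+Q)+1\\
&\leqslant H\ln(1/q)+\ln(1+2Z)+1 .
\end{align*}
Take expectations, apply Jensen's inequality and multiply by $v_i$. By Eq.~\eqref{eq:coupling}, the result is at most $\chi_i[\ln(1/q)+\ln(1+1/\epsilon)+1]$. Each term in brackets is at most $\ln[(2+W_{\rm out})/\epsilon]$.
\end{proof}

\subsection{Distant correlations require fine tuning}

Conversely, correlations between distant units take time to build. We measure distance in the undirected graph that joins $j$ and $z$ whenever $w_{jz}>0$.

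\begin{corollary}
In the setting of Corollary~\ref{cor:tuning}, let $W\geqslant1$ and $\ell>12W$. Suppose that, at every input, $W_{\rm in}\leqslant W$ and the distance between $i$ and $j$ is at least $\ell$. Then
\begin{equation}
\int_{\mathcal I}C_{ij}(0;I)\,dI\leqslant\frac{\kappa}{2\ln[\ell/(12W)]}+\frac{\ell\,e^{-\ell/4}}{\gamma}.
\end{equation}
\end{corollary}

\begin{proof}
For fixed $z$ and $x$, the numbers $p_k(s)=\nabla_zP_sx_k(x)\in[0,1]$ satisfy $\dot p_k\leqslant\sum_lw_{kl}p_l$. Hence $p_k(s)\leqslant(e^{sw})_{kz}$. The sum of $\nabla_zP_sx_k$ over all $z$ at distance at least $\ell/2$ from $k$ is therefore at most
\[
\sum_{n\geqslant\ell/2}\frac{(Ws)^n}{n!}\leqslant e^{eWs-\ell/2}.
\]
Every $z$ is at least this far from $i$ or from $j$. By Eq.~\eqref{eq:cov}, the covariance of $S_i(t)$ and $S_j(t)$ given $S(0)$ is at most $2te^{eWt-\ell/2}$. By Eq.~\eqref{eq:CD} with $h=P_tx_j$, the covariance of their conditional means is at most $D_i(t)/2$. These two contributions average to $C_{ij}(0)$. Take $t=\ell/(12W)$ and integrate over $I$, using Eq.~\eqref{eq:budget}.
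\end{proof}

\section{Timescales that are robust to the input}
\label{sec:sharp}

\subsection{The limit for excitatory networks}

Clustered networks generate slow fluctuations by switching between states \cite{Kumar,Stern}. They attain our bounds. Let $A(t)=N^{-1}\sum_iA_i(t)$ be the average autocorrelation, as in Ref.~\cite{Shi}.

\begin{theorem}
\label{thm:sharp}
(a) There are constants $c_0,\lambda>0$ such that, for every sufficiently large odd $n$, an excitatory network of $n$ units with $\epsilon=1/200$ and $W_{\rm out}\leqslant2$ has $\chi_i\leqslant n/4$, $G_i\leqslant50n$, and $A_i(t)\geqslant c_0$ for $0\leqslant t\leqslant e^{\lambda n}$.

(b) For a decreasing function $p:[1,\infty)\to[0,1]$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\int_1^\infty p(t)\,dt/t<\infty$.
\item[(ii)] There are $c,\epsilon,\gamma>0$ such that, for every $T$, some excitatory network satisfying Eqs.~\eqref{eq:rates} and \eqref{eq:slope} on $\mathcal I=[0,1]$ has $A(t;I)\geqslant c\,p(t)$ for all $I\in[0,1]$ and $1\leqslant t\leqslant T$.
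\end{enumerate}
\end{theorem}

Part (a) shows that Theorems~\ref{thm:gain} and \ref{thm:space} are sharp up to constants. By part (b), every decaying power law can be sustained without tuning, and so can $(1+\ln t)^{-1-\eta}$ for any $\eta>0$. The profile $(1+\ln t)^{-1}$ cannot.

\begin{proof}
(a) Let $\sigma(u)=1/(1+e^{-u})$. For $I,\vartheta\in[0,1]$, consider a cluster of $n$ units with
\[
a_z=1-b_z=\sigma\Big(I-\vartheta+\frac8n\sum_{l\neq z}\big(x_l-\tfrac12\big)\Big).
\]
The argument of $\sigma$ lies in $[-5,5]$, so we may take $\epsilon=\gamma=1/200$. Also $W_{\rm out}\leqslant2$. Put $y=n^{-1}\sum_l(x_l-\frac12)$. The dynamics is reversible for the Curie--Weiss measure
\[
\mu(x)\propto\exp\big[4ny^2+(I-\vartheta)ny\big].
\]
Thus $dm_i/dI=\chi_i\leqslant n/4$, and Eq.~\eqref{eq:basic} gives $G_i\leqslant50n$.

At $I=\vartheta$, Stirling's formula shows that the weight of a value $y$ is $\exp\{n[4y^2+\mathcal H(\frac12+y)]+O(\ln n)\}$, where $\mathcal H$ is the binary entropy in nats. The function in square brackets is even and has second derivative $4$ at zero. Its maxima therefore lie away from zero. When $|I-\vartheta|\leqslant1/n$, all probabilities change by at most a factor $e$.

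Let $\phi=\mathbf 1\{y>0\}$. It follows that there are $c_1,\lambda>0$ such that, for large odd $n$ and $|I-\vartheta|\leqslant1/n$,
\begin{gather*}
\Cov_\mu(x_i,\phi)=\Cov_\mu(y,\phi)\geqslant c_1,\\
\mu\big(|y|=1/(2n)\big)\leqslant e^{-2\lambda n}.
\end{gather*}
The probability that $\phi$ changes during a time $t\leqslant e^{\lambda n}$ is at most $ne^{-\lambda n}$. Hence $\Cov_\mu(\phi,P_{t/2}x_i)\geqslant c_1/2$ for large $n$. Reversibility and the Cauchy--Schwarz inequality give
\[
A_i(t)=\Var_\mu(P_{t/2}x_i)\geqslant c_1^2=:c_0 .
\]

(b) If (ii) holds, Eqs.~\eqref{eq:CD} and \eqref{eq:budget} give $c\int_1^Tp(t)\,dt/t\leqslant\kappa/2$ for every $T$. This proves (i).

Assume (i). Fix a large odd $n_0$, and put $n_k=3^kn_0$, $t_k=e^{\lambda n_k}$ and $t_{-1}=1$. For $k\geqslant2$,
\[
\int_{t_{k-2}}^{t_{k-1}}p(t)\,\frac{dt}{t}\geqslant\frac{2\lambda}{9}\,n_k\,p(t_{k-1}).
\]
Hence $B=\sum_{k\geqslant0}n_k\,p(t_{k-1})$ is finite.

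A group of level $k$ consists of $n_k$ disconnected clusters of size $n_k$, with offsets $\vartheta=1/n_k,2/n_k,\dots,1$. For every $I\in[0,1]$, one of these offsets is within $1/n_k$ of $I$. At least $n_k$ units of the group therefore have $A_i(t)\geqslant c_0$ up to time $t_k$.

Given $T$, choose $k_*$ with $t_{k_*}\geqslant T$. Take the disjoint union of $\lceil Mp(t_{k-1})/n_k\rceil$ groups of each level $k\leqslant k_*$, where $M=\sum_{k\leqslant k_*}n_k^2$. This network has at most $M(B+1)$ units, and all autocorrelations are nonnegative. For $t\in[t_{k-1},t_k]$, their sum is at least $c_0Mp(t_{k-1})\geqslant c_0Mp(t)$. Thus (ii) holds with $c=c_0/(B+1)$. (If $p$ vanishes identically, a single cluster suffices.)
\end{proof}

\subsection{Inhibition removes the limit}

Let $\bar S_i^T=T^{-1}\int_0^TS_i(t)\,dt$. In any network, excitatory or not, Eqs.~\eqref{eq:CD} and \eqref{eq:Dvar} give, for $T\geqslant1$,
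\begin{align}
\Var\bar S_i^T&=\frac2T\int_0^T\Big(1-\frac tT\Big)A_i(t)\,dt\nonumber\\
&\leqslant\frac{1}{2\sqrt T}+\frac12D_i\big(\sqrt T\big).
\label{eq:avg}
\end{align}
In the setting of Corollary~\ref{cor:tuning}, the integral of this variance over the input is therefore $O(1/\ln T)$.

We now allow inhibition and use populations of threshold units. Each population has a \emph{condition}, which is a linear inequality in the network state. Its units have $g_z=p^+$ when the condition holds and $g_z=p^-$ otherwise. Each population may have its own values
\begin{equation}
p^-\in[0.01,0.1],\qquad p^+\in[0.9,0.99].
\label{eq:box}
\end{equation}

\begin{theorem}
\label{thm:inh}
There is $c>0$ with the following property. For every $T\geqslant1$ there is a network of six populations, five excitatory and one inhibitory, in which at least a quarter of the units have $\Var\bar S_i^T\geqslant c$ for all parameters in Eq.~\eqref{eq:box}.
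\end{theorem}

Taking $p^-=0.01+0.09I$ and $p^+=0.9+0.09I$ gives an input of slope $0.09$ on $[0,1]$, with $\epsilon=0.01$. By Eq.~\eqref{eq:avg}, Corollary~\ref{cor:tuning} fails if the network is not required to be excitatory.

\begin{proof}
The network occasionally samples a random bit and then stores it.

The \emph{gate} has $k$ units, with $k$ a multiple of $20$. Its condition is that the number $j$ of active gate units is at least $3k/4$, in which case we call it open. Two single units $\xi_+$ and $\xi_-$ have conditions that never hold, so they fluctuate independently of the gate and of each other.

The \emph{set}, \emph{reset} and \emph{memory} populations have $n$ units each, with active fractions $y_+$, $y_-$ and $y$. The set and reset conditions are $j+k\xi_\pm\geqslant7k/4$, meaning that the gate is open and $\xi_\pm=1$. The memory condition is $y+y_+-y_-\geqslant1/2$. Only the reset population is inhibitory. All estimates below are uniform over Eq.~\eqref{eq:box}.

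\emph{The gate rarely opens.} The count $j$ is a reversible birth and death chain. Its stationary law $\pi$ is proportional to the binomial law with parameter $p^-$ below $3k/4$, and to the one with parameter $p^+$ from $3k/4$ upward. The first proportionality constant is at most $2$. Detailed balance across the threshold then gives
\[
\pi(\text{open})\leqslant198\Big(\frac{p^-}{p^+}\Big)^{3k/4}\Big(\frac{1-p^-}{1-p^+}\Big)^{k/4},
\]
which is at most $198\,(99/729)^{k/4}$. The probability that the gate is open at some time in $[0,T]$ is at most $(1+kT)\,\pi(\text{open})$. This tends to zero as $k\to\infty$.

\emph{The last opening is often long.} For $3k/4\leqslant j\leqslant4k/5$, the upward rate is at least twice the downward rate. By gambler's ruin, an open gate closes before reaching a level $j\geqslant4k/5$ with probability at most $1/2$. Each downward excursion from $4k/5$ closes it with probability at most $2^{-k/20}$. An open gate therefore stays open for seven time units with probability at least $1/2-7k\,2^{-k/20}$, which exceeds $1/3$ for large $k$.

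Let $s_0+7$ be the supremum of the nonpositive times at which the gate is open. By reversibility and the strong Markov property, the gate is open throughout $[s_0,s_0+7)$ with probability at least $1/3$. Let $E_+$ be the event that this occurs and $(\xi_+,\xi_-)=(1,0)$ throughout that interval. Define $E_-$ with the values $(0,1)$. By independence,
\[
\Prob(E_\pm)\geqslant c_2:=\tfrac13\big(0.01\,e^{-7}\big)^2 .
\]
Fix $k$ so large that, in addition, the gate is closed throughout $[0,T]$ with probability at least $1-c_2/4$. Then fix $B$ with $\Prob(s_0<-B)\leqslant c_2/4$.

\emph{Large populations follow their conditions.} At a given time $s$, a unit had its last update in $(s-3,s]$, with a mark at most $0.9$, with probability $0.9(1-e^{-3})>0.85$. The same holds for a mark greater than $0.1$. Apply the law of large numbers on a fine time grid and to the number of updates between grid points. For large $n\geqslant k+2$, with probability at least $1-c_2/4$, both fractions exceed $0.8$ in each of the three large populations at all $s\in[-B,T]$.

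On this event, a population whose condition holds throughout $[s-3,s)$ has active fraction at least $0.8$ at time $s$. If its condition fails throughout, the fraction is at most $0.2$.

\emph{The memory holds the sampled bit.} Intersect $E_+$ with the three events of probability at least $1-c_2/4$ above. Then $y_-\leqslant0.2$ on $[s_0+3,T]$ and $y_+\geqslant0.8$ on $[s_0+3,s_0+7]$. The memory condition therefore holds on $[s_0+3,s_0+7]$. At a first later failure time $s\leqslant T$, we would have $y\geqslant0.8$ and $y_-\leqslant0.2$, which contradicts failure. Hence $y\geqslant0.8$ throughout $[0,T]$. The same argument on $E_-$ gives $y\leqslant0.2$ throughout $[0,T]$.

Each outcome has probability at least $c_2/4$. The time average of $y$ thus has variance at least $c=0.09\,c_2/4$. This time average is the mean of the identically distributed variables $\bar S_i^T$ over memory units, so each of them has at least this variance. The memory units make up at least a quarter of the network.
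\end{proof}

\section{Discussion}

The linear theory of Ref.~\cite{Shi} ties slow timescales to high gain and to spatial correlations. We have shown that both links survive in nonlinear excitatory networks with bounded rates, the second when outgoing weights are bounded. Their general form is logarithmic: a correlation of amplitude $\delta$ lasting until time $\tau$ costs a gain and a summed covariance at least of order $\delta\ln\tau$. Bistable clusters attain this cost. No excitatory architecture improves on them by more than a constant factor.

The fine-tuning law gives a way to reject a whole class of models. Fluctuations that are slow enough and large enough over an interval of inputs cannot come from an excitatory network obeying our assumptions. Theorem~\ref{thm:inh} shows how inhibition escapes. It lets one rare event trigger transitions in both directions, so two exponentially small switching rates no longer have to be matched.

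The results also apply to heat-bath dynamics of ferromagnetic Ising models on arbitrary finite graphs, including models with random fields, provided the local fields are uniformly bounded. Averaged over a bounded range of the uniform field, equilibrium autocorrelations are $O(1/\ln t)$, uniformly in the volume. This is a dynamical counterpart to the absence of a spin-glass phase in these models \cite{Krzakala,Chatterjee}.

Our bounds concern the amplitude of steady-state correlations. They do not limit the slowest decay rate if its amplitude is small, or the lifetime of a specially prepared metastable state. We have not optimized $K$, so Theorem~\ref{thm:gain} gives a scaling law rather than a numerical estimate for cortex. It would be useful to know whether infinite homogeneous lattices of fixed radius obey a stronger law for typical inputs, since the robust profiles in Theorem~\ref{thm:sharp} were built from heterogeneous clusters.

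\appendix

\section{Covariance and response identities}
\label{app:id}

Let $c_z=|g_z-x_z|\leqslant1$ be the flip rate. Then
\[
L(fh)-fLh-hLf=\sum_zc_z\nabla_zf\,\nabla_zh .
\]
Differentiating $P_{t-s}(P_sf\,P_sh)$ in $s$ and integrating gives
\begin{align}
&P_t(fh)-P_tf\,P_th\nonumber\\
&\quad=\int_0^tP_{t-s}\Big[\sum_zc_z\,\nabla_zP_sf\,\nabla_zP_sh\Big]ds .
\label{eq:cov}
\end{align}
Take $f=h=x_i$, average under $\mu$ and let $t\to\infty$. Since $0\leqslant\nabla_zP_sx_i\leqslant1$, we obtain $v_i\leqslant G_i$.

For the response, let $u=\int_0^\infty(P_sx_i-m_i)\,ds$, so that $Lu=m_i-x_i$. Differentiate the matrix identity $\mu L=0$ with respect to $I$ and apply the result to $u$. This gives
\begin{equation}
\frac{dm_i}{dI}=\langle(\partial_IL)u\rangle=\int_0^\infty\sum_z\langle\partial_Ig_z\,\nabla_zP_sx_i\rangle\,ds .
\end{equation}
Equation~\eqref{eq:slope} says that $\partial_Ig_z\geqslant\gamma$, so the right side is at least $\gamma G_i$.

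\section{The influence inequality}
\label{app:tal}

We use the following published result (Ref.~\cite{Keller}, Proposition~2 in the arXiv version). Let $F:[0,1]^n\to\{0,1\}$ be measurable. Let $\iota_b$ be the expected binary entropy, in bits, of the conditional mean of $F$ given all coordinates except $b$. Then $\Var F$ is at most an absolute constant times $\sum_b\iota_b/\log_2[4/(3\iota_b)]$.

The entropy is at most one and vanishes wherever $F_b^+=F_b^-$. Thus $\iota_b\leqslant J_b$. Also, $\ln[4/(3u)]\geqslant\ln(4/3)\ln(e/u)$ for $u\in(0,1]$. Every variable in a standard Borel space can be represented as a function of a uniform variable, so Eq.~\eqref{eq:tal} holds for finitely many variables.

For countably many variables, condition on the $\sigma$-field $\mathcal T_n$ generated by all but the first $n$:
\[
\E\Var(F\mid\mathcal T_n)\leqslant K_0\sum_{b\leqslant n}\E\,\psi\big(\E[F_b^+-F_b^-\mid\mathcal T_n]\big).
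\]
By backward martingale convergence and Kolmogorov's zero-one law, the left side tends to $\Var F$ and the term with index $b$ tends to $\psi(J_b)$. That term is at most $J_b$, because $\psi(u)\leqslant u$. Dominated convergence gives Eq.~\eqref{eq:tal}.

\end{document}
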